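\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[font=footnotesize]{caption}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[capitalise,nameinlink]{cleveref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\s}{\bm{s}}

\title{A Sharp Approximate Potential for\\ Weighted Congestion Games with Concave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strictly strengthen the black-box theorem of Giannakopoulos and Poças [SAGT'20] on
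approximate pure equilibria of weighted congestion games. As a consequence, for every
$\lambda\in[\frac{1+\sqrt3}{2},2]$, games with nondecreasing concave costs have a
$\lambda$-approximate equilibrium of social cost at most $2/\lambda$ times the optimum.
This lowers the known existence factor from $3/2$ to $\frac{1+\sqrt3}{2}\approx1.366$, and
the Price of Stability bound from $\lambda/(\lambda-1)$ to $2/\lambda$. For mixtures of such
costs with polynomials of degree at most $d$, where $d\geq 2$, and nonnegative coefficients,
we improve the bound $1+\frac{d+1}{\lambda}$ to $\frac{d+1}{\lambda}$, for
$\lambda\in[d,d+1]$.

Our guarantees hold along every sequence of $\lambda$-improving moves, and in this form the
concave bounds are optimal: for $\lambda<\frac{1+\sqrt3}{2}$ such moves can cycle, and for
$\lambda\leq2$ they can raise the social cost by a factor arbitrarily close to $2/\lambda$.
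We also construct games with nondecreasing concave costs and no $1.2837$-approximate
equilibrium. The threshold for mere existence is thus between $1.2837$ and $1.3661$; its
exact value remains open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a weighted congestion game every player selects a set of resources and pays, for each
of them, a cost determined by the total weight of its users. If the weights are equal,
Rosenthal's potential~\cite{Ros73} decreases whenever a player improves, and so selfish
moves lead to a pure Nash equilibrium. Comparing the potential with the social cost then
bounds the \emph{Price of Stability (PoS)}, the ratio between the cost of the best
equilibrium and the optimum~\cite{ADK08}.

With unequal weights, pure equilibria may fail to exist. One then looks for an
\emph{$(\alpha,\beta)$-equilibrium}: an outcome in which nobody can reduce her cost by a
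factor larger than $\alpha$, and whose social cost is within a factor $\beta$ of the
optimum. Giannakopoulos and Poças~\cite{GP20} proved a general theorem that turns a few
analytic estimates on the cost functions into such a pair $(\alpha,\beta)$.

For polynomial costs their theorem reproduces the trade-off of~\cite{CF19}. For
nondecreasing concave costs, it gives a curve running from $(\frac32,3)$ to $(2,2)$, far
weaker than what is known for affine costs. The purpose of this paper is to give a stronger
theorem of the same kind, and to determine exactly what improvement dynamics guarantee
under concave costs.

\subsection{Related Work}
\label{sec:related}

Weighted games with affine costs have exact equilibria~\cite{FKS05}, but among continuous
costs such a guarantee is confined to affine and certain exponential families~\cite{HK12}.
Christodoulou et al.~\cite{CKS11} used an approximate potential to bound the PoS of
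approximate equilibria in unweighted affine games. Bilò~\cite{Bil11} adapted it to weighted
affine games and obtained $(\lambda,2/\lambda)$-equilibria for $\lambda\in[1,2]$. For
polynomials of degree at most $d$ with nonnegative coefficients, every social optimum is a
$(d+1)$-approximate equilibrium~\cite{CGGS19}, and Caragiannis and Fanelli~\cite{CF19}
established $(\lambda,\frac{d+1}{\lambda})$-equilibria for all $\lambda\in[d,d+1]$. Chen and
Roughgarden~\cite{CR09} gave a trade-off for fair cost sharing.

Concave costs were considered by Hansknecht et al.~\cite{HKS14}, who stated the existence
factor $3/2$. Giannakopoulos and Poças~\cite{GP20} gave a complete proof, and showed that
$(\lambda,\frac{\lambda}{\lambda-1})$-equilibria exist for $\lambda\in[\frac32,2]$. For
conical combinations of concave costs and polynomials of degree at most $d$, with $d\ge2$,
they obtained $(\lambda,1+\frac{d+1}{\lambda})$-equilibria for $\lambda\in[d,d+1]$. To our
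knowledge these are the best previous bounds for the two classes.

Games without approximate equilibria were constructed for polynomial costs
in~\cite{HKS14,CGGPW20}, and for step costs in~\cite{CGGPW20}. We are not aware of an
earlier explicit bound of this kind for concave costs.

\subsection{Our Results and Techniques}
\label{sec:results}

Our main tool (\cref{th:main}) contains \cite[Theorem~1]{GP20} as a special case. The
potential of~\cite{GP20} adds one term per user to the integral of the cost function. We
make two changes. The integral is replaced by a freely chosen function of the load, which
accounts for the gain in $\alpha$. In addition, the sum over the users is passed through a
\emph{concave} function. The second change is needed for our value of $\beta$: we show that
no instantiation of the theorem of~\cite{GP20} reaches it for concave costs and
$\lambda<2$ (\cref{prop:separable}).

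We apply the tool to \emph{$d$-concave} costs, that is, nondecreasing concave functions of
$x^d$, for a real $d\geq1$. This class contains all nondecreasing concave costs and all
polynomials of degree at most $d$ with nonnegative coefficients, and it is closed under sums
and minima. One result about it (\cref{th:d-concave}) yields all the bounds
in \cref{table:results}. For a piecewise linear concave cost $c$ and a set $I$ of users of
total weight $x$, the potential behind these bounds is
\[
x\,c(x)-(2-\lambda)\int_{\sqrt{\sum_{i\in I}w_i^2}}^{x}t\,c'(t)\,dt .
\]
For monomial costs, our potential is the one of Caragiannis and Fanelli~\cite{CF19}.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{lll}
\toprule
Cost functions & Previous work~\cite{GP20} & This paper\\
\midrule
Concave & $(\lambda,\frac{\lambda}{\lambda-1})$, $\lambda\in[\frac32,2]$
 & $(\lambda,\frac2\lambda)$, $\lambda\in[\frac{1+\sqrt3}{2},2]$ \ [\cref{cor:concave}]\\[3pt]
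Polynomial + concave, $d\ge2$ & $(\lambda,1+\frac{d+1}{\lambda})$, $\lambda\in[d,d+1]$
 & $(\lambda,\frac{d+1}{\lambda})$, $\lambda\in[d,d+1]$ \ [\cref{cor:mixtures}]\\[3pt]
$d$-concave, real $d\geq1$ & ---
 & $(\lambda,\frac{d+1}{\lambda})$, $\lambda\in[\max\{d,\rho_d\},d+1]$ \ [\cref{th:d-concave}]\\
\bottomrule
\end{tabular}
\caption{Pairs $(\alpha,\beta)$ for which $(\alpha,\beta)$-equilibria always exist. All
costs are nonnegative and nondecreasing; polynomials have degree at most $d$ and
nonnegative coefficients. The constant $\rho_d\in(1,2)$ is defined in~\eqref{eq:rho}.}
\label{table:results}
\end{table}

These results hold in a dynamic form: every sequence of $\alpha$-improving moves is finite,
and it multiplies the social cost by at most $\beta$. For nondecreasing concave costs and
$\alpha,\beta\geq 1$, we show that this is true in all games \emph{if and only if}
$\alpha\geq\frac{1+\sqrt3}{2}$ and $\alpha\beta\geq2$ (\cref{cor:exact}). In particular, no
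function that decreases along all $\alpha$-improving moves, whatever its form, can lower our
existence factor. We further show that $\alpha$-approximate equilibria need not exist for
$\alpha\leq1.2837$ (\cref{th:nonexistence}).

The cycles and the games without equilibria come from one construction. As in the gadget
of~\cite{CGGPW20}, players have two strategies, and a heavy player plays a form of matching
pennies against light ones. Under concave costs, however, light players have little
influence on a heavy one. We therefore insert a deep tree of intermediate players that
amplifies this influence from level to level.

We do not improve the bounds of~\cite{GP20} for purely polynomial costs or for fair cost
sharing, although both follow from our tool. For concave costs two questions stay open: the
exact existence threshold, and whether $2/\lambda$ is tight for the PoS itself rather than
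for the dynamics.

\section{Model and Notation}
\label{sec:model}

Let $\R_+=[0,\infty)$. A \emph{weighted congestion game} has a finite set $N$ of players
and a finite set $E$ of resources. Player $i$ has a weight $w_i>0$ and a nonempty set
$S_i\subseteq2^E$ of strategies, and resource $e$ has a cost function $c_e:\R_+\to\R_+$. We
write $w_I=\sum_{i\in I}w_i$ and $W=w_N$, and let $w_{\min}$ and $w_{\max}$ be the smallest
and the largest weight. In a profile $\s=(s_i)_{i\in N}$, resource $e$ has users
$N_e(\s)=\{i: e\in s_i\}$ and load $x_e(\s)=w_{N_e(\s)}$. The cost of player $i$ and the
social cost are
\[
C_i(\s)=\sum_{e\in s_i}c_e(x_e(\s)),\qquad
C(\s)=\sum_{i\in N}w_iC_i(\s)=\sum_{e\in E}x_e(\s)\,c_e(x_e(\s)).
\]

Let $\alpha,\beta\geq1$. A move of player $i$ from $\s$ to $\s'=(s_i',\s_{-i})$ is
\emph{$\alpha$-improving} if $\alpha C_i(\s')<C_i(\s)$. A profile with no such move is an
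\emph{$\alpha$-approximate equilibrium}. It is an \emph{$(\alpha,\beta)$-equilibrium} if,
moreover, its social cost is at most $\beta\min_{\s}C(\s)$. An \emph{$\alpha$-path} is a
sequence of consecutive $\alpha$-improving moves, and an \emph{$\alpha$-cycle} is a nonempty
$\alpha$-path that ends where it starts.

\begin{definition}[Convergent Games]
A game is \emph{$(\alpha,\beta)$-convergent} if it has no $\alpha$-cycle and
$C(\s')\leq\beta C(\s)$ whenever an $\alpha$-path leads from $\s$ to $\s'$.
\end{definition}

Such a game has an $(\alpha,\beta)$-equilibrium, namely the last profile of any maximal
$\alpha$-path that starts at a social optimum.

\begin{definition}[$d$-Concave Costs]
For a real $d\geq1$, a cost function $c$ is \emph{$d$-concave} if $c(x)=g(x^d)$ for a
nondecreasing concave $g:\R_+\to\R_+$.
\end{definition}

Thus the $1$-concave costs are exactly the nondecreasing concave ones.

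\subsection{Equivalent Cost Functions}

A game depends on its cost functions only through their values on the finite set
$\mathcal W=\{w_I:\emptyset\neq I\subseteq N\}$. Standard piecewise linear interpolation
therefore reduces $d$-concave costs to \emph{capped monomials} $x\mapsto\min\{x,t\}^d$.

\begin{lemma}
\label{lem:caps}
Every $d$-concave function agrees on $\mathcal W$ with a conical combination of the
functions $\min\{x,t\}^d$, $t\in\mathcal W$.
\end{lemma}
\begin{proof}
Let $c(x)=g(x^d)$, and let $t_1<\dots<t_r$ be the elements of $\mathcal W$. Put
$y_0=v_0=0$, and for $k=1,\dots,r$ put $y_k=t_k^d$, $v_k=g(y_k)$ and
$\delta_k=(v_k-v_{k-1})/(y_k-y_{k-1})$. Let $\delta_{r+1}=0$. Since $g$ is concave and
nondecreasing with $g(0)\geq0$, we have $\delta_1\geq\dots\geq\delta_{r+1}$. The function
$y\mapsto\sum_{k=1}^r(\delta_k-\delta_{k+1})\min\{y,y_k\}$ vanishes at $0$ and has slope
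$\delta_k$ on $[y_{k-1},y_k]$, so its value at $y_k$ is $v_k$. Now substitute $y=x^d$.
\end{proof}

\section{The Main Tool}
\label{sec:tool}

We start from the usual potential argument; see \cite[Lemma~1]{GP20} and
\cite[Lemma~1]{CF19}. We include its short proof because we use it for whole paths.

\begin{lemma}[Potential Method]
\label{lem:potential}
Let $\alpha\geq1$ and $0<\beta_1\leq\beta_2$. Suppose that each resource $e$ has a function
$\phi_e:2^N\to\R$ such that, for all $I\subseteq N$ and $i\in N\setminus I$,
\begin{equation}
\label{eq:pot1}
w_i\,c_e(w_I+w_i)\leq\phi_e(I\cup\{i\})-\phi_e(I)\leq\alpha\,w_i\,c_e(w_I+w_i),
\end{equation}
and, for all $I\subseteq N$,
\begin{equation}
\label{eq:pot2}
\beta_1\,w_I\,c_e(w_I)\leq\phi_e(I)\leq\beta_2\,w_I\,c_e(w_I).
\end{equation}
Then the game is $(\alpha,\beta_2/\beta_1)$-convergent.
\end{lemma}
\begin{proof}
Let $\Phi(\s)=\sum_e\phi_e(N_e(\s))$. For $\s'=(s_i',\s_{-i})$, condition~\eqref{eq:pot1}
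gives
\[
\Phi(\s')-\Phi(\s)\leq w_i\Big[\alpha\sum_{e\in s_i'\setminus s_i}c_e(x_e(\s'))
-\sum_{e\in s_i\setminus s_i'}c_e(x_e(\s))\Big]\leq w_i\big[\alpha C_i(\s')-C_i(\s)\big].
\]
The second step adds $w_i(\alpha-1)c_e(x_e(\s))\geq0$ for each $e\in s_i\cap s_i'$. So every
$\alpha$-improving move strictly decreases $\Phi$, and there is no $\alpha$-cycle. If an
$\alpha$-path leads from $\s$ to a profile $\s''$, then~\eqref{eq:pot2} gives
$\beta_1C(\s'')\leq\Phi(\s'')\leq\Phi(\s)\leq\beta_2C(\s)$.
\end{proof}

The next definition is the interface of our tool. Its conditions involve only two real
variables, a load $x$ and a weight $w$.

\begin{definition}[Admissible Cost Functions]
\label{def:admissible}
Fix a game. A \emph{certificate} consists of a function $F:\R_+\to\R$, a nondecreasing
concave function $G:\R_+\to\R_+$ and a bounded function $h:[w_{\min},W]\to\R_+$, with
$F(0)=G(0)=0$. Put $q^-(0)=q^+(0)=0$ and, for $x\in[w_{\min},W]$,
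\[
q^-(x)=x\inf_{y\in[w_{\min},x]}h(y),\qquad q^+(x)=x\sup_{y\in[w_{\min},x]}h(y).
\]
Also put
\[
\Delta(x,w,q)=F(x+w)-F(x)+G(q+w\,h(w))-G(q).
\]
For $0<\alpha_1\leq\alpha_2$ and $0<\beta_1\leq\beta_2$, a function $c:\R_+\to\R_+$ is
\emph{$(\alpha_1,\alpha_2,\beta_1,\beta_2)$-admissible} if some certificate satisfies, for
all $x\in\{0\}\cup[w_{\min},W]$ and $w\in[w_{\min},w_{\max}]$,
\begin{align}
\Delta(x,w,q^+(x))&\geq\alpha_1\,w\,c(x+w), & \Delta(x,w,q^-(x))&\leq\alpha_2\,w\,c(x+w),\label{eq:adm1}\\
F(x)+G(q^-(x))&\geq\beta_1\,x\,c(x), & F(x)+G(q^+(x))&\leq\beta_2\,x\,c(x).\label{eq:adm2}
\end{align}
\end{definition}

\begin{remark}
\label{rem:good}
Take $F(x)=\int_0^xc(t)\,dt$, $h=c$ and $G(q)=\xi q$ with $\xi\geq0$. After division by $w$
and by $x$, conditions \eqref{eq:adm1} and~\eqref{eq:adm2} are those that define
$(\alpha_1,\alpha_2,\beta_1,\beta_2)$-\emph{good} functions in \cite[Definition~2]{GP20}.
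Hence \cite[Theorem~1]{GP20} is the special case of the following theorem in which all
certificates have this form.
\end{remark}

\begin{theorem}
\label{th:main}
Fix a game and a finite family $(c_j)_{j\in J}$, where $c_j$ is
$(\alpha_{1,j},\alpha_{2,j},\beta_{1,j},\beta_{2,j})$-admissible. Suppose that every cost
function of the game agrees on $\mathcal W$ with a conical combination of the $c_j$. Then
the game is $(\alpha,\beta)$-convergent, and so has an $(\alpha,\beta)$-equilibrium, for
\[
\alpha=\max_{j\in J}\frac{\alpha_{2,j}}{\alpha_{1,j}},\qquad
\beta=\frac{\max_{j\in J}\beta_{2,j}/\alpha_{1,j}}{\min_{j\in J}\beta_{1,j}/\alpha_{1,j}}.
\]
\end{theorem}
\begin{proof}
Fix $j$ and a certificate $(F,G,h)$ for $c_j$, and define
\begin{equation}
\label{eq:potential}
\psi_j(I)=F(w_I)+G\Big(\sum_{k\in I}w_k\,h(w_k)\Big).
\end{equation}
Let $x=w_I$ and $q=\sum_{k\in I}w_kh(w_k)$. The weights of the players in $I$ lie in
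$[w_{\min},x]$ and sum to $x$, so $q^-(x)\leq q\leq q^+(x)$. For $i\notin I$ we have
$\psi_j(I\cup\{i\})-\psi_j(I)=\Delta(x,w_i,q)$. As $G$ is concave, $\Delta$ is nonincreasing
in its last argument, and~\eqref{eq:adm1} yields
\[
\alpha_{1,j}\,w_i\,c_j(x+w_i)\leq\psi_j(I\cup\{i\})-\psi_j(I)\leq\alpha_{2,j}\,w_i\,c_j(x+w_i).
\]
As $G$ is nondecreasing, \eqref{eq:adm2} yields
$\beta_{1,j}\,x\,c_j(x)\leq\psi_j(I)\leq\beta_{2,j}\,x\,c_j(x)$.

Now let $c_e=\sum_j\mu_{e,j}c_j$ on $\mathcal W$, with $\mu_{e,j}\geq0$, and set
$\phi_e=\sum_j(\mu_{e,j}/\alpha_{1,j})\psi_j$. Summing the inequalities above with the
coefficients $\mu_{e,j}/\alpha_{1,j}$ gives~\eqref{eq:pot1} with the stated $\alpha$,
and~\eqref{eq:pot2} with $\beta_1=\min_j\beta_{1,j}/\alpha_{1,j}$ and
$\beta_2=\max_j\beta_{2,j}/\alpha_{1,j}$. \Cref{lem:potential} completes the proof.
\end{proof}

\section{Applications}
\label{sec:applications}

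We first find admissibility parameters for capped monomials and deduce a bound for all
$d$-concave costs. We then specialize it to concave costs and to mixtures.

\subsection{\texorpdfstring{$d$}{d}-Concave Costs}

For $d\geq1$, let $\rho_d$ be the positive solution of
\begin{equation}
\label{eq:rho}
\rho-1=\frac{d}{d+1}\,\rho^{-1/d}.
\end{equation}
The left side increases with $\rho$ and the right side decreases. Comparing them at $1$ and
$2$ shows that there is exactly one solution and that $1<\rho_d<2$. For $d=1$ the equation
is $2\rho(\rho-1)=1$, so $\rho_1=\frac{1+\sqrt3}{2}$.

\begin{lemma}
\label{lem:caps-admissible}
Let $d\geq1$, $t>0$ and $\max\{d,\rho_d\}\leq\lambda\leq d+1$. In every game, the function
$c(x)=\min\{x,t\}^d$ is $(1,\lambda,\frac{\lambda}{d+1},1)$-admissible.
\end{lemma}
\begin{proof}
Write $D=d+1$ and $\gamma=1-\lambda/D\in[0,1)$. We take $h(w)=w^d$, so that
$0\leq q^-(x)\leq q^+(x)\leq x^D$. It suffices to find $F$ and $G$ such that, for all
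$x\geq0$, $w>0$ and $q\in[0,x^D]$,
\begin{gather}
w\,c(x+w)\leq\Delta(x,w,q)\leq\lambda\,w\,c(x+w),\label{eq:goal1}\\
\tfrac{\lambda}{D}\,x\,c(x)\leq F(x)+G(q)\leq x\,c(x).\label{eq:goal2}
\end{gather}
If $F,G$ work for the cap $1$, then $t^DF(x/t)$ and $t^DG(q/t^D)$ work for the cap $t$. So
let $t=1$, and define
\[
F(x)=\begin{cases}\frac{\lambda}{D}x^D,&x\leq1,\\ x-\gamma,&x\geq1,\end{cases}
\qquad G(q)=\gamma\min\{q,1\}.
\]
For $x\leq1$ the sum $F(x)+G(q)$ lies in $[\frac\lambda Dx^D,x^D]$. For $x\geq1$ it lies in
$[x-\gamma,x]$, and $x-\gamma\geq(1-\gamma)x=\frac\lambda Dx$. This
proves~\eqref{eq:goal2}.

For~\eqref{eq:goal1} we use two facts. First,
\begin{equation}
\label{eq:G}
0\leq G(q+w^D)-G(q)\leq\gamma\min\{w,1\}^D.
\end{equation}
Second, $y-\frac\lambda Dy^D$ attains its maximum over $y\geq0$ at $y=\lambda^{-1/d}$. Since
$\lambda\geq\rho_d$, this gives
\begin{equation}
\label{eq:key}
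y-\frac{\lambda}{D}y^D\leq\frac{d}{d+1}\lambda^{-1/d}\leq\lambda-1\qquad\text{for all }y\geq0.
\end{equation}

\emph{Case 1: $x+w\leq1$.} Here $q+w^D\leq x^D+w^D\leq1$, so
\[
\Delta(x,w,q)=\tfrac\lambda D\big((x+w)^D-x^D\big)+\gamma w^D .
\]
Then~\eqref{eq:goal1} is the inequality for ordinary monomials, proved as
\cref{lem:monomial} in the Appendix.

\emph{Case 2: $x\geq1$.} Now $c(x+w)=1$ and $F(x+w)-F(x)=w$. By~\eqref{eq:G},
$w\leq\Delta(x,w,q)\leq(1+\gamma)w$. Taking $y=1$ in~\eqref{eq:key} gives
$1+\gamma\leq\lambda$.

\emph{Case 3: $x<1<x+w$.} Again $c(x+w)=1$. Let $u=1-x$, so that $0<u\leq1$ and $u<w$. By
Case~1, $u\leq\Delta(x,u,q)\leq\lambda u$. Since $G$ is nondecreasing and
$F(x+w)-F(1)=w-u$,
\[
\Delta(x,w,q)\geq\Delta(x,u,q)+(w-u)\geq w.
\]
For the upper bound, \eqref{eq:G} gives $\Delta(x,w,q)-\lambda w\leq U(w)$, where
\[
U(z)=x+z-\gamma-\tfrac\lambda Dx^D+\gamma\min\{z,1\}^D-\lambda z\qquad(z\geq u).
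\]
The function $U$ is convex on $[u,1]$ and nonincreasing on $[1,\infty)$, so
$U(w)\leq\max\{U(u),U(1)\}$. Finally, $U(u)=\Delta(x,u,q)-\lambda u\leq0$, and
$U(1)=x-\frac\lambda Dx^D-(\lambda-1)\leq0$ by~\eqref{eq:key}.
\end{proof}

\begin{theorem}
\label{th:d-concave}
Let $d\geq1$ be real and $\max\{d,\rho_d\}\leq\lambda\leq d+1$. Every weighted congestion
game with $d$-concave costs is $(\lambda,\frac{d+1}{\lambda})$-convergent, and so has a
$(\lambda,\frac{d+1}{\lambda})$-equilibrium.
\end{theorem}
\begin{proof}
By \cref{lem:caps,lem:caps-admissible}, we can apply \cref{th:main} to the family
$\min\{x,t\}^d$, $t\in\mathcal W$, with parameters $(1,\lambda,\frac{\lambda}{d+1},1)$ for
every member.
\end{proof}

\subsection{Concave Costs}

The case $d=1$ of \cref{th:d-concave} reads as follows.

\begin{corollary}
\label{cor:concave}
For $\lambda\in[\frac{1+\sqrt3}{2},2]$, every weighted congestion game with nondecreasing
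concave costs is $(\lambda,\frac2\lambda)$-convergent, and so has a
$(\lambda,\frac2\lambda)$-equilibrium.
\end{corollary}

The curve starts at $(\frac{1+\sqrt3}{2},2\sqrt3-2)\approx(1.366,1.464)$, a point that
already dominates the entire curve of \cite[Theorem~3]{GP20}. It passes through
$(\frac32,\frac43)$ and ends at $(2,1)$. On this range it coincides with Bilò's bound for
affine costs~\cite{Bil11}.

We next show that the nonlinearity of $G$ is essential. If all certificates in
\cref{th:main} have a linear $G$, as in \cref{rem:good}, then each function $\phi_e$ in its
proof is \emph{separable}: it has the form $F(w_I)+\sum_{i\in I}H(w_i)$ for some $F$ and
$H$. This is so however the costs are decomposed, and however they are extended outside
$\mathcal W$. Since $\frac4\lambda-1>\frac2\lambda$ for $\lambda<2$, the following
proposition shows that \cref{th:main} is strictly stronger than \cite[Theorem~1]{GP20}.

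\begin{proposition}
\label{prop:separable}
Let $1\leq\lambda<2$ and $\beta<\frac4\lambda-1$. For suitable player weights, every
separable $\phi$ that satisfies \eqref{eq:pot1} and~\eqref{eq:pot2} for the cost
$\min\{x,1\}$, with $\alpha=\lambda$, has $\beta_2/\beta_1>\beta$.
\end{proposition}
\begin{proof}
Take $m$ heavy players of weight $1$ and $m^2$ light players of weight $1/m$. Let $P_k$ be a
set of $k$ heavy players and $T_k$ a set of $km$ light players. Both have weight $k$, so
separability gives $\phi(P_m)-\phi(T_m)=m(\phi(P_1)-\phi(T_1))$. By~\eqref{eq:pot2},
$\phi(\emptyset)=0$. Adding players one at a time and using~\eqref{eq:pot1}, we get
\[
\phi(P_1)\geq1,\qquad \phi(T_m)\geq m-1,\qquad
\phi(T_1)\leq\lambda\sum_{j=1}^m\frac{j}{m^2}=\frac{\lambda(m+1)}{2m}.
\]
Hence $\beta_1\leq\phi(T_1)\leq\frac{\lambda(m+1)}{2m}$ and
$\beta_2\geq\frac{\phi(P_m)}{m}\geq2-\frac1m-\frac{\lambda(m+1)}{2m}$. The resulting lower
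bound on $\beta_2/\beta_1$ tends to $\frac4\lambda-1$ as $m\to\infty$.
\end{proof}

\subsection{Mixtures of Cost Functions}

The trade-off of~\cite{CF19} for polynomials survives, without any loss, the addition of
concave costs.

\begin{corollary}
\label{cor:mixtures}
Let $d\geq2$ be an integer and $\lambda\in[d,d+1]$. Suppose that every cost function is a
conical combination of nondecreasing concave costs and monomials of degree at most $d$. Then
the game is $(\lambda,\frac{d+1}{\lambda})$-convergent, and so has a
$(\lambda,\frac{d+1}{\lambda})$-equilibrium.
\end{corollary}
\begin{proof}
For $0\leq k\leq d$ the function $y\mapsto y^{k/d}$ is nondecreasing and concave. So is
$y\mapsto c(y^{1/d})$, for every nondecreasing concave $c$. Thus all costs are $d$-concave,
and \cref{th:d-concave} applies because $\rho_d<2\leq d$.
\end{proof}

The same proof covers pointwise minima of such costs, and nonnegative nondecreasing concave
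functions of them. Examples are polynomials truncated at a maximum cost, and the S-shaped
cost $x^d/(1+x^d)$.

\section{Lower Bounds}
\label{sec:lower}

\subsection{An Amplification Lemma}

The games below are built from families consisting of a parent and $m$ children, each child
having $\varepsilon$ times the parent's weight. The quantity $\sigma_j$ is the margin by
which the $j$-th child to follow the parent gains from doing so. This margin pays for the
resources through which she steers her own children.

\begin{lemma}[Amplification]
\label{lem:amplify}
Let $d\geq1$, $1<\alpha<2$ and $a\geq0$. Let $m\geq1$ be an integer and
$0<\varepsilon\leq1/m$. For $j=1,\dots,m$ put
\[
A_j=1+a\varepsilon(m+j-2),\qquad B_j=(j\varepsilon)^d+a\varepsilon(2m-1-j),\qquad
\sigma_j=A_j-\alpha B_j .
\]
Suppose that
\begin{equation}
\label{eq:gain}
\sigma_j>0\ \text{ for all }j,\qquad\text{and}\qquad\varepsilon\sum_{j=1}^m\sigma_j>\alpha-1.
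\end{equation}
Then some game with $d$-concave costs and two strategies per player has an $\alpha$-cycle.
If in addition $\sigma_1=\dots=\sigma_m$, this game has no $\alpha$-approximate equilibrium.
\end{lemma}
\begin{proof}
By~\eqref{eq:gain} there is a $\theta\in(0,1)$ such that the numbers
$\kappa_j=\theta\sigma_j/(\alpha-1)$ satisfy $\Gamma:=\varepsilon\sum_j\kappa_j>1$. Fix an
integer $L\geq1$ with $\Gamma^L\geq24(L+1)^m$.

\emph{Players.} Consider the complete $m$-ary tree of depth $L$. Its nodes are the sequences
$v=(j_1,\dots,j_\ell)\in\{1,\dots,m\}^\ell$ with $0\leq\ell\leq L$. Give $v$ the weight
$w_v=\varepsilon^\ell$ and the \emph{scale} $k_v=\kappa_{j_1}\cdots\kappa_{j_\ell}$; the root
has weight and scale $1$. Summing over the leaves gives $\sum_vw_vk_v=\Gamma^L$.

Group the leaves according to how many times each index occurs in them. There are at most
$(L+1)^m$ groups, and the scale is constant on each. So some group has scale $k$ and total
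weight $\omega$ with $k\omega\geq24$. Call its leaves \emph{marked}. We have
$\omega\leq(m\varepsilon)^L\leq1$, and hence $M=\lceil2/\omega\rceil$ satisfies
\begin{equation}
\label{eq:M}
2\leq M\omega\leq3\qquad\text{and}\qquad k\geq 24/\omega\geq8M.
\end{equation}
Take $M$ copies of the tree and merge their roots into one node of weight $1$. The nodes are
the players, and each has two strategies, named $0$ and $1$. Two players \emph{agree} if they
play strategies of the same name. A \emph{family} is a non-leaf node together with its $m$
children in one copy. The root is thus the parent of $M$ families. By \emph{siblings} we mean
children of the same family.

\emph{Resources.} There are three kinds. Each family has its own resources of the first two
kinds; let $v$ denote its parent.
\begin{itemize}
\item For $b\in\{0,1\}$, a \emph{relay} of cost $k_v\min\{x/w_v,1\}^d$. It belongs to
strategy $b$ of $v$ and to strategy $1-b$ of every child in the family.
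\item For each ordered pair $(u,u')$ of distinct children in the family, a \emph{link} of
cost $a\,k_v\,x/w_v$. It belongs to strategy $0$ of $u$ and to strategy $1$ of $u'$.
\item For $b\in\{0,1\}$, one global \emph{feedback} resource of cost $\eta x$, where
$\eta=(\alpha-1)M$. It belongs to strategy $b$ of the root and of every marked leaf in every
copy.
\end{itemize}
All these costs are $d$-concave. The weight of a parent $v$ saturates the relay she uses, so
she pays exactly $k_v$ for it in every profile.

\emph{Claim 1. If all players agree, then switching is $\alpha$-improving for the root.}

By~\eqref{eq:M} she pays $M+\eta(1+M\omega)\geq M+3\eta$. After switching she pays $M+\eta$,
and $\alpha(M+\eta)=M+(1+\alpha)\eta<M+3\eta$.

\emph{Claim 2. Let $u$ be the $j$-th child in a family with parent $v$. Suppose that $u$
disagrees with $v$, that exactly $i-1$ of her siblings agree with $v$, and that
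$\sigma_i=\sigma_j$. Then switching is $\alpha$-improving for $u$.}

Before the switch, $u$ shares a relay with $v$ and pays $k_v$ for it. Afterwards she shares
the other relay with $i-1$ siblings and pays $k_v(i\varepsilon)^d$. She also uses one link
for each of her $m-1$ siblings. It costs $2a\varepsilon k_v$ if that sibling disagrees with
her, and $a\varepsilon k_v$ otherwise. The number of siblings who disagree with her is $i-1$
before the switch and $m-i$ after it. On the resources of this family she therefore pays
$k_vA_i$ before and $k_vB_i$ after.

Let $y$ and $y'$ be her costs on all other resources, before and after the switch. We check
that
\begin{equation}
\label{eq:rest}
\alpha y'-y\leq(\alpha-1)k_u.
\end{equation}
If $u$ is not a leaf, then $y=y'=k_u$. If she is an unmarked leaf, then $y=y'=0$. If she is a
marked leaf, then $y\geq0$ and $y'\leq\eta(1+M\omega)\leq4\eta$, so that
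$\alpha y'\leq8(\alpha-1)M\leq(\alpha-1)k_u$ by~\eqref{eq:M}. This proves~\eqref{eq:rest}.
Since $(\alpha-1)k_u=\theta\sigma_jk_v$, her old cost minus $\alpha$ times her new cost is at
least $k_v(\sigma_i-\theta\sigma_j)>0$, which proves Claim~2.

\emph{The cycle.} Start with all players on strategy $0$. Let the root switch, which is
$\alpha$-improving by Claim~1. Then let all other players switch in order of increasing
depth, and within each family in the order $j=1,\dots,m$. Each of these moves is covered by
Claim~2 with $i=j$. Now everybody plays $1$, and the same sequence of switches returns to the
initial profile.

\emph{Nonexistence.} Suppose that all $\sigma_j$ are equal, and take any profile. If some
player disagrees with her parent, she has an $\alpha$-improving move by Claim~2. Otherwise
all players agree, and the root has one by Claim~1.
\end{proof}

\subsection{Convergence}

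Without links, the construction exactly meets condition~\eqref{eq:key} of our upper bound.

\begin{theorem}
\label{th:cycle}
Let $d\geq1$.
\begin{enumerate}
\item For $1\leq\alpha<\rho_d$, some game with $d$-concave costs has an $\alpha$-cycle.
\item For $\alpha\geq1$ and $\beta<\frac{d+1}{\alpha}$, some game with $d$-concave costs has
an $\alpha$-path from a profile $\s$ to a profile $\s'$ with $C(\s')>\beta C(\s)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part we may assume $\alpha>1$, since an $\alpha$-cycle remains one when
$\alpha$ is lowered. Use \cref{lem:amplify} with $a=0$ and
$\varepsilon=\alpha^{-1/d}/(m+1)$. Then $\sigma_j=1-(\frac{j}{m+1})^d>0$, and
\[
\lim_{m\to\infty}\varepsilon\sum_{j=1}^m\sigma_j=\alpha^{-1/d}\int_0^1(1-t^d)\,dt
=\frac{d}{d+1}\,\alpha^{-1/d}.
\]
This exceeds $\alpha-1$ because $\alpha<\rho_d$. So~\eqref{eq:gain} holds for large $m$.

For the second part take $m$ players of weight $1$. Player $j$ chooses between a private
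resource of constant cost $\alpha j^d+1$ and a common resource of cost $x^d$. Starting from
the private resources, let the players move to the common one in the order $1,\dots,m$. Every
move is $\alpha$-improving. The social cost changes from $\sum_{j=1}^m(\alpha j^d+1)$ to
$m^{d+1}$, and the ratio of the latter to the former tends to $\frac{d+1}{\alpha}$.
\end{proof}

\begin{corollary}
\label{cor:exact}
Let $\alpha,\beta\geq1$. All weighted congestion games with nondecreasing concave costs are
$(\alpha,\beta)$-convergent if and only if $\alpha\geq\frac{1+\sqrt3}{2}$ and
$\alpha\beta\geq2$.
\end{corollary}
\begin{proof}
Necessity is \cref{th:cycle} for $d=1$. For sufficiency, apply \cref{cor:concave} with
$\lambda=\min\{\alpha,2\}$, and note that an $(\alpha,\beta)$-convergent game stays so when
$\alpha$ or $\beta$ is increased.
\end{proof}

The path in the second part of \cref{th:cycle} need not start at a social optimum, so it
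gives no lower bound on the PoS.

\subsection{Existence}

The cycle above relies on siblings moving in a prescribed order: a child who moves late finds
the relay more congested, and may prefer to stay. To exclude equilibria we must remove this
dependence on the order. Links do so, because they reward a child for joining her siblings.
Resources reserved for a pair of players are a familiar device from PoS lower
bounds~\cite{CK05,CKS11}; here we tune them to cancel the congestion on the relay exactly.

The function $4\alpha(\alpha-1)(2\alpha-1)/(\alpha+1)$ increases from $0$ to $\infty$ on
$[1,\infty)$. Let $\tau$ be the point at which it equals $1$. Direct evaluation gives
$1.2837<\tau<1.2838$.

\begin{theorem}
\label{th:nonexistence}
For every $1\leq\alpha<\tau$, there is a weighted congestion game with nondecreasing concave
costs and two strategies per player that has no $\alpha$-approximate equilibrium.
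\end{theorem}
\begin{proof}
Again we may assume $\alpha>1$. Use \cref{lem:amplify} with
\[
d=1,\qquad a=\frac{\alpha}{\alpha+1},\qquad\varepsilon=\frac{1}{2a(2\alpha-1)(m+1)}.
\]
Since $2a\geq1$ and $2\alpha-1\geq1$, we have $\varepsilon\leq1/m$. The coefficient of $j$ in
$\sigma_j$ is $\varepsilon(a-\alpha+\alpha a)=0$, so all $\sigma_j$ are equal. Using
$2-\alpha\leq2\alpha-1$, their common value satisfies
\[
\sigma_j=1-a\varepsilon\big[(2\alpha-1)m+2-\alpha\big]
\geq1-a\varepsilon(2\alpha-1)(m+1)=\frac12 .
\]
Therefore
\[
\varepsilon\sum_{j=1}^m\sigma_j\geq\frac{m}{m+1}\cdot\frac{\alpha+1}{4\alpha(2\alpha-1)}.
\]
As $\alpha<\tau$, the right side exceeds $\alpha-1$ for large $m$, and~\eqref{eq:gain} holds.
\end{proof}

\appendix
\section{Technical Lemmas}

For integer $d$, the following inequality is contained in \cite[Lemma~3]{CF19}, where it is
proved by binomial expansion. We need it for real exponents.

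\begin{lemma}
\label{lem:monomial}
Let $d\geq1$ be real, $D=d+1$ and $\lambda\in[d,D]$. For all $x\geq0$ and $w>0$,
\[
w(x+w)^d\leq\frac\lambda D\big((x+w)^D-x^D\big)+\Big(1-\frac\lambda D\Big)w^D\leq\lambda\,w(x+w)^d .
\]
\end{lemma}
\begin{proof}
By homogeneity we may assume $x+w=1$. All three expressions are affine in $\lambda$, so it
suffices to treat $\lambda=D$ and $\lambda=d$.

For $\lambda=D$ the claim is $w\leq1-x^D\leq Dw$. This follows from $x^D\leq x$ and
Bernoulli's inequality.

For $\lambda=d$ the claim is $Dw\leq d(1-x^D)+w^D\leq dDw$. Since $1-x^d\geq w$ and, by
Bernoulli's inequality, $1-w^d\leq dx$, we have
\[
d(1-x^D)+w^D-Dw=dx(1-x^d)-w(1-w^d)\geq dxw-wdx=0 .
\]
This is the left inequality. The right one follows from
\[
Dw-(1-x^D)=D\int_0^w\big(1-(1-t)^d\big)\,dt\geq D\int_0^wt\,dt\geq w^2\geq\frac{w^D}{d}.\qedhere
\]
\end{proof}

\end{document}
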